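# How robust can quantile-based risk sharing be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Embrechts, Liu and Wang showed that Range-Value-at-Risk agents have no robust optimal way of sharing a risk once one of them uses Value-at-Risk (VaR), provided that contracts have finitely many discontinuities. We allow all Borel contracts of linear growth written on the total risk and ask how robust they can be. There are at least two agents, with combined level below one. The total risk has a bounded density that is continuous and positive inside its supporting interval, and model error is measured in $L^p$.

We show that a robust optimal contract exists if and only if none or all of the agents use VaR. If the agents give up an amount $\delta$ of the optimal value, their least sensitivity to model error, measured with Hölder exponent $\theta=p/(p+1)$, is of order $1$, $(\log(1/\delta))^\theta$ or $1/\delta$, according to whether none, all or only some of them use VaR. We find the exact constant for one VaR agent facing Expected Shortfall agents. When all agents use VaR, we determine the best asymptotic bound on the rise of an individual capital requirement under an exactly optimal contract. For two agents and uniform errors of size $\varepsilon$, it is $3.591\ldots\times\varepsilon\log(1/\varepsilon)$.

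## 1 Introduction

### 1.1 Risk sharing under a misspecified model

Agents who share a loss design their contract from a model $X$. The contract is then applied to a true loss $Z$ that differs from $X$. Embrechts, Liu and Wang (2018), henceforth ELW, call the contract *robust* if the agents' total capital is continuous in $Z$ at $X$.

ELW study the Range-Value-at-Risk (RVaR) family, which contains VaR and Expected Shortfall (ES). Their Theorem 5 says that an $L^1$-robust optimal contract exists exactly when no agent uses VaR, and they count this among the arguments against VaR as a regulatory risk measure.

That theorem is qualitative, and it concerns contracts with finitely many discontinuities. We ask the quantitative question, without that restriction: *how little can an optimal, or nearly optimal, contract react to model error?*

The answer separates two situations that the theorem treats alike. When all agents use VaR, suitably placed additional discontinuities restore robustness. When VaR is used alongside ES or a true RVaR, no contract is both optimal and robust.

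### 1.2 Contribution and structure of the paper

Section 2 states the assumptions, which apply to all results. Section 3 constructs an optimal contract for VaR agents in which geometrically shrinking loss intervals are assigned in rotation. It also identifies the markets that have a robust optimal contract (Theorem 1).

Section 4 determines, for every market satisfying our assumptions, the order of the trade-off between optimality and robustness (Theorem 2). For one VaR agent facing ES agents, we obtain the exact asymptotics (Theorem 3).

Section 5 shows that rotation with the right ratio asymptotically minimizes the worst rise of an individual capital requirement among all optimal contracts for VaR agents (Theorem 4). Section 6 discusses the results, and Section 7 contains the proofs.

### 1.3 Related literature

The closest work is ELW, whose quantile inequality and optimal allocation we use. Robustness of risk measures themselves is studied by Cont et al. (2010). Embrechts, Schied and Wang (2022) show that VaR optimizers are typically not robust in single-agent problems.

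Wang and Wei (2020) characterize optimal RVaR allocations. Allocations that hand the excess over a quantile to one agent at a time appear in Liu et al. (2022) and Lauzier et al. (2023), and our contract has this form. Liu et al. also treat right quantiles, for which every agent's part of the tail must reach down to the quantile. The bare existence statement for VaR agents in Theorem 1 is therefore close to their work. Our main contribution is the rates, the constants and the lower bounds over all contracts.

Risk sharing against an ambiguity set fixed in advance is a different problem; see Liu et al. (2022) and Jiang et al. (2026). Here one contract must cope with errors of all small sizes at once. The criterion in Section 4 is adapted from Ben-Tal et al. (2006) and from the fragility measure of Long et al. (2023).

Geometric rotation is a classical device in search theory (Beck and Newman (1970), Kao et al. (1996, 1998)). Remark 3 describes a numerical coincidence with that literature.

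## 2 Risk measures, sharing principles and standing assumptions

Positive values are losses. For an integrable random variable $Y$, let
$$
\mathrm{VaR}_a(Y)=\inf\{y:\mathbb P(Y>y)\le a\},\qquad 
\mathrm{RVaR}_{a,b}(Y)=\frac1b\int_a^{a+b}\mathrm{VaR}_u(Y)\,du ,
$$
with $\mathrm{RVaR}_{a,0}=\mathrm{VaR}_a$ and $\mathrm{ES}_b=\mathrm{RVaR}_{0,b}$. For $b>0$ and $a+b\le1$, the functional $\mathrm{RVaR}_{a,b}$ is $(1/b)$-Lipschitz in $L^1$.

**The agents.** There are $n\ge2$ agents. Agent $i$ uses $\rho_i=\mathrm{RVaR}_{\alpha_i,\beta_i}$, where $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i>0$. We put $\alpha=\sum_i\alpha_i$ and $\beta=\max_i\beta_i=\beta_n$, and assume $\alpha+\beta<1$.

Agent $i$ is a *VaR agent* if $\beta_i=0$. The market is *VaR-free* if it has no VaR agent, *pure VaR* if it has only VaR agents, and *mixed* otherwise.

**The total risk.** The model $X$ is integrable, with law $\mu$, distribution function $F$ and density $\varphi\le M<\infty$. The density is continuous and positive on an open interval of probability one. When $\alpha>0$, we write $q=\mathrm{VaR}_\alpha(X)$ and $\varphi_0=\varphi(q)$.

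**Definition 1.** A *sharing principle* is a tuple $f=(f_1,\dots,f_n)$ of Borel functions on $\mathbb R$, of at most linear growth, with $\sum_i f_i(x)=x$. Its aggregate risk value at $Z$ is
$$V_f(Z)=\sum_{i=1}^n\rho_i(f_i(Z)).$$

We use two results of ELW. Their Theorem 1 states that, for integrable $Y_i$ and $a_i,b_i\ge0$,
$$
\mathrm{RVaR}_{\sum_i a_i,\ \max_i b_i}\Big(\sum_iY_i\Big)\le\sum_i\mathrm{RVaR}_{a_i,b_i}(Y_i). \tag{1}
$$
Hence $V_f(X)\ge V:=\mathrm{RVaR}_{\alpha,\beta}(X)$. We call $f$ *optimal* if equality holds.

Their Theorem 2 provides an optimal principle. Put $m=\mathrm{VaR}_{\alpha+\beta}(X)$ and $\chi_s(x)=(x-m)1_{\{x>s\}}$. Let $s_i=\mathrm{VaR}_{\alpha_1+\dots+\alpha_i}(X)$, read as $\infty$ when the level is zero. Then
$$
f_i=\chi_{s_i}-\chi_{s_{i-1}}\quad(i<n),\qquad f_n(x)=x-\chi_{s_{n-1}}(x) \tag{2}
$$
is optimal, and it remains so if $m$ is replaced by a smaller number.

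**Model error.** Fix $p\in[1,\infty]$. Put $\theta=p/(p+1)$ and $c_p=(p+1)^{1/(p+1)}$, with $\theta=c_p=1$ if $p=\infty$. Our benchmark is the sensitivity of VaR itself. For $\alpha>0$,
$$
\sup_{\|Z-X\|_p\le\varepsilon}\mathrm{VaR}_\alpha(Z)-q\ \sim\ w(\varepsilon):=\frac{c_p(\varphi_0\varepsilon)^\theta}{\varphi_0}\qquad(\varepsilon\downarrow0); \tag{3}
$$
see Section 7.1. For $p=\infty$, this is simply $w(\varepsilon)=\varepsilon$.

**Definition 2.** A principle $f$ is *$L^p$-robust* if $V_f(Z)\to V_f(X)$ as $\|Z-X\|_p\to0$. Its *individual modulus* is
$$
\omega_f(\varepsilon)=\sup_{\|Z-X\|_p\le\varepsilon}\ \max_i\ \big[\rho_i(f_i(Z))-\rho_i(f_i(X))\big].
$$

## 3 Robust optimal allocations

Consider a pure VaR market, and let $u(x)=F(x)-F(q)$. Fix $r>1$ and $0<u_0<\min_i\alpha_i$. Assign the intervals
$$
\{x: u_0r^{-k-1}<u(x)\le u_0r^{-k}\},\qquad k=0,1,2,\dots,
$$
to agents $1,\dots,n,1,\dots,n,\dots$ in turn. Cut the half-line $\{u>u_0\}$ into $n$ further intervals, one per agent, so that the union $A_i$ of agent $i$'s intervals has probability $\alpha_i$. The *rotation principle with ratio $r$* is
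$$
f_i(x)=(x-q)1_{A_i}(x)+\frac{\min\{x,q\}}n .
$$
Write
$$
\Gamma(r)=(1+r+\dots+r^{n-1})\Big(\frac{2}{n\log r}\Big)^{\theta}.
$$

**Proposition 1.** *In a pure VaR market, the rotation principle is optimal, and $V_f$ is continuous at $X$ under convergence in distribution. Moreover,*
$$
\limsup_{\varepsilon\downarrow0}\frac{\omega_f(\varepsilon)}{w(\varepsilon)\,(\log(1/w(\varepsilon)))^\theta}\le\Gamma(r).
$$

Under (2), a VaR agent $i<n$ spends its whole probability allowance on large losses. Any extra probability then makes its capital jump. Under rotation, every agent also spends part of its allowance on arbitrarily small excesses over $q$. Extra probability displaces these first.

**Theorem 1.** *An $L^p$-robust optimal sharing principle exists if and only if the market is VaR-free or pure VaR.*

*Remark 1.* This does not contradict Theorem 5 of ELW, since the rotation principle has infinitely many discontinuities. By their theorem, every $L^1$-robust optimal principle in a pure VaR market must have infinitely many.

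## 4 The trade-off between optimality and robustness

Agents may accept a slightly higher total capital in return for stability.

**Definition 3.** For $\delta>0$, the *fragility* $L(\delta)$ of the market is the infimum of all $L\ge0$ for which some sharing principle satisfies
$$
V_f(Z)\le V+\delta+L\,\|Z-X\|_p^\theta\qquad\text{whenever }\|Z-X\|_p\le1. \tag{4}
$$

**Theorem 2.** *As $\delta\downarrow0$,*
$$
L(\delta)\asymp
\begin{cases}
1&\text{in a VaR-free market},\\
(\log(1/\delta))^\theta&\text{in a pure VaR market},\\
1/\delta&\text{in a mixed market}.
\end{cases}
$$
*The implied constants depend on $p$, the agents' parameters and the law of $X$.*

For a large permitted sensitivity $L$, the necessary sacrifice is therefore exponentially small in $L^{1/\theta}$ in a pure VaR market. In a mixed market it is of order $1/L$. For the basic mixed market we can identify the constant.

**Theorem 3.** *Suppose that agent 1 uses $\mathrm{VaR}_\alpha$ and all other agents use ES. Then*
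$$
\lim_{\delta\downarrow0}\delta L(\delta)=\frac{c_p\,\varphi_0^{\theta}}{2\beta}\,\big(\mathrm{VaR}_\alpha(X)-\mathrm{VaR}_{\alpha+\beta}(X)\big)^2 .
$$

The limit is attained by replacing the jump in (2) with a ramp whose width is proportional to $\delta$.

## 5 The most robust optimal allocation among VaR agents

A ratio $r$ close to one creates many boundaries across which probability can leak. A large ratio leaves each agent with long stretches of losses in which it holds nothing. The function $\Gamma(r)$ balances these effects, and no other optimal principle does better.

**Theorem 4.** *In a pure VaR market,*
$$
\min_{f\ \mathrm{optimal}}\ \limsup_{\varepsilon\downarrow0}\ \frac{\omega_f(\varepsilon)}{w(\varepsilon)\,(\log(1/w(\varepsilon)))^\theta}
=\Gamma_*:=\min_{r>1}\Gamma(r).
$$

The constant depends only on $n$ and $p$. For $p=\infty$, we have $\Gamma_*\approx3.591$ with $r\approx3.591$ when $n=2$, and $\Gamma_*\approx6.732$ with $r\approx2.011$ when $n=3$.

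*Remark 2.* The logarithm arises because the contract is written on the total loss alone. Suppose a lottery independent of $Z$ selects agent $i$ with probability $\alpha_i/\alpha$ to pay $(Z-q)_+$, and the rest is split equally. Each capital is then at most $q/n+(\mathrm{VaR}_\alpha(Z)-q)_+$. By (3), the logarithm disappears.

*Remark 3.* For $p=\infty$, the number $1+\Gamma_*$ is the optimal competitive ratio of randomized search on $n$ rays (Kao et al. (1996, 1998)). Our problem involves no randomization, and our proof does not use those results.

## 6 Summary and discussions

Under the assumptions of Section 2, optimality and robustness are incompatible precisely when VaR agents share risk with other RVaR agents. Among VaR agents alone, optimal sharing costs only a logarithmic factor over the sensitivity that VaR has anyway.

This qualifies a policy conclusion of ELW. A regulator cannot count on model error to undo capital savings within a group of VaR-regulated firms, because rotation achieves the full saving robustly. Savings between VaR-regulated and ES-regulated firms are fragile, so the coexistence of the two regimes matters in its own right.

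We have not determined the constants in Theorem 2 outside the setting of Theorem 3. In particular, the constant in Theorem 4 concerns individual capital requirements, not their sum.

## 7 Proofs of main results

Throughout, $c$ and $C$ are positive constants depending only on $p$, the agents' parameters and $\mu$. We write $\varepsilon=\|Z-X\|_p$ when $Z$ is given. For a VaR agent $i$, we put $m_i=\mathrm{VaR}_{\alpha_i}(f_i(X))$.

### 7.1 Moving probability into a set

Let $A$ be a nonempty Borel set and $D(x)=\operatorname{dist}(x,A)$.

**Lemma 1.** *Let $\ell,B>0$, and suppose that $\mu\{x\notin A:D(x)\le h\}\le Bh$ for $0<h\le\ell/B$. If $\mathbb P(X\notin A,\,Z\in A)\ge\ell$, then $\ell\le c_p(B\varepsilon)^\theta$.*

*Proof.* We have $\mathbb P(|Z-X|>h)\ge\ell-Bh$ for $0<h\le\ell/B$. For $p=\infty$ this gives $\varepsilon\ge\ell/B$. For $p<\infty$ it gives
$$
\varepsilon^p\ge\int_0^{\ell/B}ph^{p-1}(\ell-Bh)\,dh=\frac{\ell^{p+1}}{(p+1)B^p}.\qquad\square
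$$

If $A$ is a finite union of intervals with $k$ finite endpoints, we may take $B=kM$. Since $\chi_s(x)=(x-s)_++(s-m)1_{\{x>s\}}$, it follows that
$$
\mathbb E|\chi_s(Z)-\chi_s(X)|\le C(1+|s-m|)\,\varepsilon^\theta\qquad(\varepsilon\le1,\ s\in\mathbb R). \tag{5}
$$

We say that $Z$ *moves mass $\ell$ into $A$* if $\mathbb P(Z\ne X)=\ell$ and $\mathbb P(Z\in A)=\mu(A)+\ell$.

**Lemma 2.** *Let $I_1,\dots,I_k$ be intervals with disjoint interiors, on whose union $\inf\varphi>b>0$. Suppose that each meets the closure of $A$ and satisfies $\mu(I_j\setminus A)\ge\ell/k>0$. Then some $Z$ moves mass $\ell$ into $A$ and satisfies $c_p(kb\varepsilon)^\theta\le\ell$.*

*Proof.* Let $b_1>b$ be the infimum of $\varphi$ on the union. For $0<h\le\ell/(kb_1)$, we claim that
$$\mu\{x\in I_j\setminus A:D(x)\le h\}\ge b_1h.$$
This is clear if $D\le h$ throughout $I_j$. Otherwise, the 1-Lipschitz function $D$ takes every value in $(0,h]$ on $I_j$. The set $I_j\cap\{0<D\le h\}$ then has length at least $h$, which proves the claim.

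Choose a subset $G$ of $\bigcup_jI_j\setminus A$, of mass $\ell$, on which $D$ is smallest. Then $\mu(G\cap\{D>h\})\le(\ell-kb_1h)_+$. The integral in Lemma 1 gives
$$c_p\big(kb_1\|D(X)1_G(X)\|_p\big)^\theta\le\ell.$$
Send each $x\in G$ to the first point of a fixed dense sequence in $A$ that lies within $D(x)+\eta$ of $x$, and leave all other points fixed. Since $b_1>b$, a small enough $\eta>0$ gives the result. $\square$

Applying both lemmas to $A=(q+z,\infty)$, with $\ell$ close to $\mu((q,q+z])\sim\varphi_0z$, proves (3).

We shall also use Lemma 2 with a single fixed compact interval, of probability close to one, on which $\varphi$ is bounded below. It gives the following for every VaR agent $i$:
$$
\text{if }\ \tfrac12\alpha_i\le\mu(A)\le\alpha_i\ \text{ and }\ 0<\ell\le c,\ \text{ some }Z\text{ moves mass }\ell\text{ into }A\text{ with }\varepsilon^\theta\le C\ell. \tag{6}
$$

**Lemma 3.** *Let $i$ be a VaR agent and $A\subset\{f_i>m_i+z\}$. If $Z$ moves mass $\ell>\alpha_i-\mu(A)$ into $A$, then*
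$$
\rho_i(f_i(Z))\ge m_i+z\qquad\text{and}\qquad V_f(Z)\ge z+\mathrm{RVaR}_{\alpha+\ell,\beta}(X).
$$

*Proof.* The first claim holds because $\mathbb P(f_i(Z)>m_i+z)>\alpha_i$. Put $g(x)=x-f_i(x)$. By (1) and $\mathbb P(Z\neq X)=\ell$,
$$
\sum_{j\ne i}\rho_j(f_j(Z))\ge\mathrm{RVaR}_{\alpha-\alpha_i,\beta}(g(Z))\ge\mathrm{RVaR}_{\alpha-\alpha_i+\ell,\beta}(g(X)).
$$
By (1) again, the last term is at least $\mathrm{RVaR}_{\alpha+\ell,\beta}(X)-m_i$. $\square$

**Lemma 4.** *In a mixed market, let $i$ be a VaR agent and $z=\beta/(2M)$. If $\delta\ge0$ and $V_f(X)\le V+\delta$, then $\mu(f_i>m_i+z)\ge\alpha_i-2M\delta$.*

*Proof.* Put $d=\alpha_i-\mu(f_i>m_i+z)\ge0$. The set $\{m_i<f_i\le m_i+z\}$ has mass at most $d$. On this set, transfer $f_i-m_i$ from agent $i$ to agent $n$.

The capital of agent $n$ rises by at most $zd/\beta=d/(2M)$. The new share of agent $i$ has $\mathrm{VaR}_{\alpha_i-d}$ at most $m_i$. By (1) and $\varphi\le M$,
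$$
V+\delta+\frac d{2M}\ge\mathrm{RVaR}_{\alpha-d,\beta}(X)\ge V+\frac dM .\qquad\square
$$

### 7.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For $z\ge0$, the set $\{f_i>q/n+z\}$ equals $A_i(z):=A_i\cap(q+z,\infty)$. Taking $z=0$ gives $m_i\le q/n$. By (1), all these inequalities are equalities, so $f$ is optimal.

For $z>0$, the set $A_i(z)$ has finitely many endpoints and mass below $\alpha_i$. If $Z\to X$ in distribution, then eventually $\mathbb P(Z\in A_i(z))\le\alpha_i$ for all $i$, and so $V_f(Z)\le q+nz$. Since also $V_f(Z)\ge\mathrm{VaR}_\alpha(Z)\to q$, continuity follows.

Put $\kappa=(1+r+\dots+r^{n-1})^{-1}$. For $v\le u_0$,
$$
\mu(A_i\cap\{u\le v\})\ge\kappa v .
$$
Indeed, the ratio of the left side to $v$ is smallest at the lower ends of agent $i$'s intervals, where a geometric sum gives $\kappa$.

Let $\Gamma'>\Gamma(r)$, $w=w(\varepsilon)$ and $z=\Gamma'w(\log(1/w))^\theta$. Then $v:=u(q+z)\sim\varphi_0z$, and the number of endpoints of $A_i(z)$ is
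$$
k\sim\frac{2\log(1/w)}{n\log r}.
$$
All but a bounded number of the complementary intervals lie in any given neighbourhood of $q$. Lemma 1 therefore applies with $B=(1+o(1))\varphi_0k$. It bounds the mass entering $A_i(z)$ by
$$
(1+o(1))\,\varphi_0wk^\theta=(1+o(1))\,\frac{\Gamma(r)}{\Gamma'}\,\kappa v .
$$
For small $\varepsilon$ this is less than $\kappa v\le\alpha_i-\mu(A_i(z))$. Hence $\omega_f(\varepsilon)\le z$. $\square$

*Proof of Theorem 1.* In a VaR-free market, every $\rho_i$ is Lipschitz in $L^1$. By (5), the principle (2) satisfies
$$
|V_f(Z)-V|\le C\varepsilon^\theta\qquad(\varepsilon\le1). \tag{7}
$$
Pure VaR markets are covered by Proposition 1.

In a mixed market, let $f$ be optimal, and take $i$ and $z$ as in Lemma 4. Then $A=\{f_i>m_i+z\}$ has mass $\alpha_i$. By (6) and Lemma 3, for every small $\ell>0$ there is a $Z$ with
$$
\varepsilon^\theta\le C\ell\qquad\text{and}\qquad V_f(Z)\ge z+\mathrm{RVaR}_{\alpha+\ell,\beta}(X). \tag{8}
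$$
As $\ell\downarrow0$, the last expression tends to $V+z>V$. Thus $f$ is not robust. $\square$

### 7.3 Proof of Theorem 2

**(i) VaR-free markets.** The upper bound is (7). Taking $Z=X+1$ in (4) and using (1) gives $L(\delta)\ge1-\delta$.

**(ii) Mixed markets.** Suppose that (4) holds. By Lemma 4, (6) and Lemma 3, statement (8) holds with $\ell=3M\delta$. Hence $z-o(1)\le CL\delta$, which is the lower bound.

For the upper bound, reduce the level of each VaR agent by a small $\eta>0$. Use (2) for the reduced levels, keeping the same $m$. At $X$, the VaR agents need no capital. The others need $\mathrm{RVaR}_{\alpha-k\eta,\beta}(X)\le V+C\eta$ in total, where $k$ is the number of VaR agents. By (5), their total at $Z$ is larger by at most $C\varepsilon^\theta$.

The share of VaR agent $i$ vanishes outside an interval of mass $\alpha_i-\eta$. If $c_p(2M\varepsilon)^\theta\le\eta$, Lemma 1 shows that its capital at $Z$ is at most zero. Otherwise, for $\varepsilon\le1$, its capital is at most
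$$\mathbb E|f_i(Z)|/\alpha_i\le C\le C'\varepsilon^\theta/\eta.$$
Taking $\eta=c\delta$ gives $L(\delta)\le C/\delta$.

**(iii) Pure VaR markets, upper bound.** Take the rotation principle with $r=2$. Proposition 1 and linear growth give
$$V_f(Z)\le q+C(\varepsilon\log(e/\varepsilon))^\theta\qquad(0<\varepsilon\le1).$$
For small $\delta$, the last term is at most $\delta$ if $\varepsilon\le\delta^4$. If $\varepsilon>\delta^4$, it is at most $C(\log(1/\delta))^\theta\varepsilon^\theta$.

**(iv) Pure VaR markets, lower bound.** Suppose that (4) holds with $\delta$ small. We may assume $L\le\delta^{-1/4}$. Put $t=\sum_im_i\in[q,q+\delta]$.

The sets $\{f_i>m_i\}$ cover $(t,\infty)$, and their masses sum to at most $\alpha$. The points above $t$ that are covered more than once therefore have mass at most $M\delta$. Let $E_i$ be the set of points above $t$ covered only by the $i$th set. Then
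$$
f_i(x)-m_i\ge x-t\qquad(x\in E_i). \tag{9}
$$

Fix a small $z_0$, independent of $\delta$, such that $0.9\varphi_0\le\varphi\le1.1\varphi_0$ on $[q-2z_0,q+2z_0]$. The functions
$$d_i(z)=\alpha_i-\mu(E_i\cap(t+z,\infty))$$
are continuous and nonnegative, and
$$
\sum_id_i(z)\le1.1\varphi_0z+2M\delta\qquad(0\le z\le z_0). \tag{10}
$$
Since $n\ge2$, the interval $[\sqrt\delta,z_0]$ is covered by the compact sets
$$S_i=\{z\in[\sqrt\delta,z_0]:d_i(z)\le0.6\varphi_0z\}.$$
It suffices to prove $\int_{S_i}dz/z\le CL^{1/\theta}$ for each $i$.

Fix $i$ and $z\in S_i$. Put $y=d_i(z)/(\varphi_0z)\le0.6$ and $A=E_i\cap(t+z,\infty)$. Suppose that $Z$ moves mass $\ell\in(d_i(z),0.63\varphi_0z]$ into $A$. By (9) and Lemma 3,
$$V_f(Z)\ge z+\mathrm{VaR}_{\alpha+\ell}(X)\ge q+0.3z.$$
All the perturbations used below have $\varepsilon\le1$ when $z_0$ is small. Hence (4) forces
$$
L\varepsilon^\theta\ge z/4 . \tag{11}
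$$
Using (6) and letting $\ell\downarrow d_i(z)$, we obtain $y\ge c/L$. In particular, $yz\ge c\delta^{3/4}$.

Consider the interval $I(z)=(t+yz/2,\,t+z]$. By (10),
$$
\mu(I(z)\cap E_i)=d_i(z)-d_i(yz/2)\ge0.45\varphi_0yz-2M\delta>0 .
$$
Also,
$$\mu(I(z)\setminus E_i)\ge0.63\varphi_0z-0.6\varphi_0z=0.03\varphi_0z.$$

Set $z_1=\max S_i$ and $z_{j+1}=\max(S_i\cap[0,y_jz_j/100])$ for as long as these sets are nonempty, where $y_j$ is the value of $y$ at $z_j$. The intervals $I(z_1),\dots,I(z_{j-1})$ are disjoint and lie above $t+z_j$. Each meets $E_i$ and has mass at least $3\varphi_0z_j$ outside it.

For $j\ge2$, Lemma 2 therefore applies at $z_j$ with $k=j-1$. Combining it with (11), and using $y_1\ge c/L$, we get
$$
y_j\ge(j/\Lambda)^\theta\quad\text{for all }j,\qquad\text{where }\Lambda=CL^{1/\theta}.
$$
The sequence thus has $J\le\Lambda$ terms. The intervals $[y_jz_j/100,z_j]$ cover $S_i$, so
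$$
\int_{S_i}\frac{dz}z\le J\log100+\theta\log\frac{\Lambda^J}{J!}\le(1+\log100)\Lambda .\qquad\square
$$

### 7.4 Proof of Theorem 3

Put $H=q-m$. We use the formula of Rockafellar and Uryasev (2002):
$$\mathrm{ES}_\beta(Y)=\min_t\{t+\mathbb E(Y-t)_+/\beta\},$$
where the minimum is attained at $t=\mathrm{VaR}_\beta(Y)$.

**Upper bound.** For $\eta>0$, let
$$
G(x)=(x-m)\min\{1,(x-q)_+/\eta\}=\frac1\eta\int_q^{q+\eta}\chi_s(x)\,ds .
$$
Give $G(x)$ to agent 1 and $x-G(x)$ to agent $n$. Then $\mathrm{VaR}_\alpha(G(X))=0$, and the choice $t=m$ yields
$$
V_f(X)\le V+\frac1\beta\int_q^{q+\eta}(x-m)\Big(1-\frac{x-q}\eta\Big)\varphi(x)\,dx
=V+(1+o(1))\frac{\varphi_0H\eta}{2\beta}.
$$
So we may take $\eta\sim2\beta\delta/(\varphi_0H)$.

By (5), the capital of agent $n$ rises by at most $C\varepsilon^\theta$, uniformly in small $\eta$. Since $G$ is continuous and nondecreasing, the capital of agent 1 at $Z$ is $G(\mathrm{VaR}_\alpha(Z))$.

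Fix $\gamma>0$. By (3), this capital is at most $(1+\gamma)Hw(\varepsilon)/\eta$ when $\varepsilon$ is below a threshold depending on $\gamma$ but not on $\eta$. For the remaining $\varepsilon\le1$, it is bounded uniformly in $\eta$. Hence
$$
L(\delta)\le(1+\gamma)\frac{c_p\varphi_0^{\theta-1}H}{\eta}+O_\gamma(1),
$$
which gives the upper bound.

**Lower bound.** Let $f$ satisfy (4). All $o(1)$ terms below are uniform in $f$ as $\delta\downarrow0$. Put
$$G=(f_1-m_1)_+,\qquad d(z)=\alpha-\mu(G>z)\ge0,\qquad Y=X-G(X).$$
By (1), $\mathrm{ES}_\beta(Y)\le V+\delta$. Since $\mu(G>0)\le\alpha$, the number $t=\mathrm{VaR}_\beta(Y)$ satisfies $m\le t\le V+\delta<q$.

Checking the cases $G\le q-t$ and $G>q-t$ separately gives
$$
(x-G(x)-t)_+\ge(\min\{x,q\}-t)_+-\min\{G(x),q-t\}+(x-q)_+1_{\{G(x)\le q-t\}} .
$$
Taking expectations, we obtain
$$
V+\delta\ge\psi(t)+\frac1\beta\int_0^{q-t}d(z)\,dz+\frac1\beta\,\mathbb E\big[(X-q)_+1_{\{G(X)\le q-t\}}\big], \tag{12}
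$$
where
$$\psi(t)=t+\frac1\beta\int_t^q(\mathbb P(X>x)-\alpha)\,dx.$$

The function $\psi$ is strictly increasing on $[m,q]$, and $\psi(m)=V$. Thus (12) implies $t=m+o(1)$ and $\mu((q,\infty)\cap\{G\le q-t\})=o(1)$.

For $0<z<q-t$, the set $A=\{G>z\}$ has mass at most $\alpha$. It therefore differs from $(q,\infty)$ by a set of mass $o(1)$, uniformly in $z$. In particular, $d(z)=o(1)$.

Fix $0<b<\varphi_0$ and an interval around $q$ on which $\inf\varphi>b$. For small $\delta$, this interval meets $A$, and its mass outside $A$ is bounded below. Apply Lemma 2 with $k=1$, then Lemma 3, and let $\ell\downarrow d(z)$. By (4),
$$
L\,d(z)\ge c_pb^\theta(z-o(1)).
$$
Integrating over $0<z<q-t$ and using (12) gives
$$L\beta\delta\ge c_pb^\theta(H^2/2-o(1)).$$
Finally, let $b\uparrow\varphi_0$. $\square$

### 7.5 Proof of Theorem 4

Proposition 1 gives the upper bound. For the lower bound, we show that an agent with a constant below $\Gamma_*$ must hold more than a fraction $1/n$ of the small scales. This cannot be true of all $n$ agents. We first need an elementary inequality.

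**Lemma 5.** *There is $a\in(1/n,1)$ such that, for all $T\ge0$ and $y\in(0,1)$,*
$$
\log(1-y+ye^T)\ge aT-2(a-1/n)(\Gamma_*y)^{-1/\theta}.
$$

*Proof.* Put $\kappa(T)=(e^{T/n}-1)/(e^T-1)$, so that
$$\log(1-\kappa(T)+\kappa(T)e^T)=T/n.$$
Substituting $T=n\log r$ gives $\Gamma_*=\min_{T>0}(2/T)^\theta/\kappa(T)$. Let $T_*$ be a minimizer and $\kappa_*=\kappa(T_*)$. Then $\kappa'(T_*)=-\theta\kappa_*/T_*$. Define
$$
a=\frac{\kappa_*e^{T_*}}{1-\kappa_*+\kappa_*e^{T_*}}\in(\kappa_*,1),\qquad 
K(y)=a\log\frac ay+(1-a)\log\frac{1-a}{1-y}.
$$
The weighted inequality of arithmetic and geometric means gives
$$
\log(1-y+ye^T)\ge aT-K(y), \tag{13}
$$
with equality at $(T_*,\kappa_*)$. Hence $K(\kappa(T))\ge(a-1/n)T$, with equality at $T_*$. Since $K(\kappa_*)>0$, we have $a>1/n$. Differentiating at $T_*$ shows that
$$-\theta\kappa_*K'(\kappa_*)=K(\kappa_*).$$
So $\kappa_*$ is a critical point of $y^{1/\theta}K(y)$.

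The derivative of this function has the sign of
$$Q(y)=K(y)/\theta-\frac{a-y}{1-y}.$$
In turn, $Q'(y)$ has the sign of $\theta(1-a)y-(a-y)(1-y)$, which increases on $(0,a)$ from negative to positive values. Thus $Q$ decreases from $+\infty$ and then increases to $Q(a)=0$. It has exactly one zero in $(0,a)$, which must be $\kappa_*$. Consequently, for $y<a$,
$$
y^{1/\theta}K(y)\le\kappa_*^{1/\theta}(a-1/n)T_*=2(a-1/n)\Gamma_*^{-1/\theta}.
$$
With (13), this proves the claim for $y<a$. For $y\ge a$, the left side of (13) is at least its value at $y=a$, and hence at least $aT$. $\square$

Suppose now that $f$ is optimal and that its upper limit is below some $\Gamma_1$, where $\Gamma_1<\Gamma'<\Gamma_*$. Define the sets $E_i$ as in Section 7.3(iv), with $\delta=0$ and $t=q$. Up to null sets they partition $(q,\infty)$, and $\mu(E_i)=\alpha_i$.

We use the coordinate $v=u(x)\in(0,\alpha)$, in which $\mu$ becomes Lebesgue measure, and write $s=\log(1/v)$. Fix an agent $i$, let $E$ be the image of $E_i$ in this coordinate, and put
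$$y(v)=|E\cap(0,v)|/v.$$

**Step 1: many boundaries force a large share.** Choose $0<b<\varphi_0$ with $\Gamma_1(\varphi_0/b)^\theta<\Gamma'$. Choose $v_0<\min\{\alpha,1/e\}$ such that $\inf\varphi>b$ on $\{0\le u\le v_0\}$.

We claim the following for all small $v$. Suppose that $(v,v_0)$ contains $k$ intervals with disjoint interiors, each meeting $\overline E$ and having measure at least $2v/k$ outside $E$. Then
$$
(\Gamma'y(v))^{1/\theta}\ge k/s . \tag{14}
$$

If not, choose $\ell$ with
$$vy(v)<\ell<\min\{2v,\ v(k/s)^\theta/\Gamma'\}.$$
Let $z$ satisfy $u(q+z)=v$, so that $z\sim v/\varphi_0$. Lemma 2 moves mass $\ell$ into $E_i\cap(q+z,\infty)$ with
$$
w(\varepsilon)\le\Big(\frac{\varphi_0}b\Big)^\theta\frac{v}{\varphi_0\Gamma's^\theta}.
$$
The assumed bound on $\omega_f$ then gives
$$\omega_f(\varepsilon)\le(1+o(1))\frac{\Gamma_1}{\Gamma'}\Big(\frac{\varphi_0}b\Big)^\theta z<z,$$
uniformly in $k$. But (9) and Lemma 3 give $\omega_f(\varepsilon)\ge z$. This proves (14).

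The same argument, with (6) in place of Lemma 2, shows that $y(v)\ge cs^{-\theta}$ for small $v$. This holds for every agent, and the shares sum to one. Hence
$$
cs^{-\theta}\le y(v)\le1-cs^{-\theta}. \tag{15}
$$

Let $\tau_S$ be the measure $ds/s$ on $\log(1/v_0)\le s\le S$, viewed as a measure in the coordinate $v$. Its total mass is $\log S+O(1)$. We bound the $\tau_S$-measure of the complement of $E$ in two parts.

**Step 2: long gaps.** Fix $\gamma\in(0,1)$. A *gap* is a component $(v',v)$ of $(0,v_0)\setminus\overline E$. By (15), $v'>0$. The gap is *long* if $\log(v/v')\ge\gamma$.

List the long gaps $(v_j',v_j)$ from the top down, and put
$$
s_j=\log(1/v_j),\qquad g_j=\log(v_j/v_j'),\qquad y_j=y(v_j).
$$
If there are finitely many, (17) below is trivial. Otherwise, for large $j$, apply (14) at $v_j$ to the closed halves of gaps $2,\dots,j-2$. There are $k=2j-6$ halves, each of length at least $\gamma v_j/2\ge2v_j/k$. Therefore
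$$
(\Gamma'y_j)^{1/\theta}\ge\frac{2j-6}{s_j},\qquad\text{and in particular}\qquad j=O(s_j). \tag{16}
$$

Let $N(v)=v(1-y(v))$ be the measure of $(0,v)\setminus E$, and put $T_j=\log(N(v_j)/N(v_j'))$. The gap contains no point of $E$, so $N(v_j')=v_j(e^{-g_j}-y_j)$. Rearranging gives
$$
g_j=T_j-\log(1-y_j+y_je^{T_j}).
$$
Put $\lambda=(\Gamma'/\Gamma_*)^{1/\theta}<1$. For large $j$, Lemma 5 and (16) yield
$$
\frac{g_j}{s_j}\le(1-a)\frac{T_j}{s_j}+\frac{\lambda(a-1/n)}{j-3}.
$$

The intervals $\big(\log(1/N(v_j)),\log(1/N(v_j'))\big)$ are disjoint and have lengths $T_j$. Since $y_je^{g_j}=y(v_j')\le1$, (15) gives $g_j=O(\log s_j)$. By (15) again, both endpoints of the $j$th interval are $s_j+O(\log s_j)$. Comparison with $\int dx/x$ therefore gives
$$\sum_{s_j\le S}\frac{T_j}{s_j}\le(1+o(1))\log S.$$
By (16), the terms $1/(j-3)$ with $s_j\le S$ sum to at most $\log S+O(1)$. Hence
$$
\tau_S(\text{long gaps})\le\sum_{s_j\le S}\frac{g_j}{s_j}\le\Big(1-\frac1n-\zeta+o(1)\Big)\log S, \tag{17}
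$$
where $\zeta=(1-\lambda)(a-1/n)>0$ does not depend on $\gamma$.

**Step 3: the rest of the complement.** Let $R$ be the part of $(0,v_0)\setminus E$ outside the long gaps. Divide $(0,v_0)$ into the open cells
$$(v_0e^{-(l+1)\gamma},\,v_0e^{-l\gamma}),\qquad l=0,1,\dots.$$
A cell that misses $E$ lies in a long gap. So every cell that meets $R$ also meets $E$.

Call a cell *heavy* if $R$ occupies more than a fraction $\gamma$ of its length. Suppose that $(v,v_0)$ contains $k$ heavy cells. Each has measure at least $\gamma^2v$ outside $E$. For small $v$, (14) shows that either $k<2/\gamma^2$ or $k\le\Gamma_*^{1/\theta}s$.

A heavy cell contributes at most $\gamma$ to $\int_R dv/v$. Any other cell contributes at most $\gamma(e^\gamma-1)\le2\gamma^2$. Thus
$$
\int_{R\cap(e^{-s},v_0)}\frac{dv}v\le\gamma\big(\Gamma_*^{1/\theta}+2\big)s+O(1),
$$
where the bounded term may depend on $\gamma$ and $f$. Integration by parts gives
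$$\tau_S(R)\le\gamma\big(\Gamma_*^{1/\theta}+2\big)\log S+O(1).$$

**Step 4: conclusion.** Choose $\gamma$ with $\gamma(\Gamma_*^{1/\theta}+2)<\zeta/2$. By Steps 2 and 3, for large $S$ the complement of each agent's set has $\tau_S$-measure at most $(1-1/n-\zeta/2)\log S$.

The agents' sets form a partition up to null sets, so the measures of their complements sum to $(n-1)\log S+O(1)$. This is a contradiction. $\square$
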